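# The GSEMO Needs the Right Distortion and Dummy Items: Limits of Smooth Surrogates for Maximizing Monotone Approximately Submodular Minus Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing $g-c$ over subsets of at most $k$ out of $n$ items, where $g$ is non-negative and monotone with submodularity ratio $\gamma$, and $c$ is non-negative and modular. Qian proved that the multi-objective evolutionary algorithm GSEMO reaches the value $(1-e^{-\gamma})g(x^*)-c(x^*)$ in polynomial expected time, where $x^*$ is optimal. His algorithm uses an exponentially distorted objective and $k$ dummy items. We show that both choices are forced within the class of smooth surrogates. These are differentiable functions of utility, cost and size whose exchange rate between utility and cost has a continuous limit as $k$ grows.

Fix $\gamma$ and let the number of dummy items be $(\delta+o(1))k$. If $\delta<1$, or if the exchange rate differs from that of the distorted objective anywhere in an explicit region, the GSEMO loses a constant in the coefficient $1-e^{-\gamma}$. On suitable instances with $n\ge k^{40}$, the loss persists for $n^{\Omega(k)}$ iterations with probability $1-n^{-\Omega(k)}$, from a random or an empty start. We also determine the price of omitting dummy items. Without them, the best coefficient of $g(x^*)$ is exactly $\gamma e^{-\gamma}$ for the distorted objective, and exactly $\gamma/(1+\gamma)$ over all smooth surrogates. For submodular $g$ these values are $1/e$ and $1/2$.

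## 1 Introduction

Submodular optimization is one of the few areas in which evolutionary algorithms (EAs) have approximation guarantees for whole problem classes. The usual method is to treat the size of a solution as a second objective and to run a simple multi-objective EA, the GSEMO. Friedrich and Neumann (2015) showed that this gives the ratio $1-1/e$ for monotone submodular maximization with a size constraint. Qian et al. (2019) obtained the ratio $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$, and Crawford (2021) gave faster guarantees in expectation. In these works the first objective is the function to be maximized.

The situation changes when items have costs and the objective is $g-c$. Multiplicative guarantees are then out of reach, and one asks for a feasible solution $x$ with
$$g(x)-c(x)\ \ge\ \alpha\, g(x^*)-\beta\, c(x^*). \tag{1}$$
For submodular $g$, Sviridenko et al. (2017) obtained essentially $(\alpha,\beta)=(1-1/e,1)$. Feldman (2019) simplified their method by letting the weight of $g$ grow over time. Building on this, Harshaw et al. (2019) obtained $(1-e^{-\gamma},1)$ with the distorted greedy algorithm. They also proved that polynomially many value queries cannot give a larger constant $\alpha$. Nikolakaki et al. (2021) showed that, for submodular $g$, greedy on the fixed objective $g-2c$ gives $(1/2,1)$.

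Qian (2021) proved that the GSEMO reaches $(1-e^{-\gamma},1)$ in expected time $O(n^2(\log n+k))$. He made two design choices.

- The first objective is the distorted function $(1-\gamma/k)^{k-|x|}g(x)-c(x)$, plus a term that depends only on the size.
- The ground set is padded with $k$ dummy items of no value and no cost.

Dummy items are a standard convenience in analyses of submodular maximization (Buchbinder et al., 2014; Do and Neumann, 2020). Here, however, they change the algorithm: they count towards $|x|$, and so they change the weight of $g$. They are neutral bits, and neutrality can affect running times (Doerr et al., 2007).

Could a different surrogate do equally well, perhaps without the padding? Oracle lower bounds cannot answer this, because the guarantee itself is achievable in polynomial time. The closest result we know is Theorem 2 of Qian (2021), which gives an exponential expected time for the single surrogate $g-c$. Its proof uses an initial solution that occurs with probability $2^{-n}$. As Qian points out, the GSEMO handles that example efficiently with constant probability.

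In this paper we answer the question for all smooth surrogates (Definition 2). These may be nonlinear in utility and cost, may depend on the size, and may include arbitrary offsets for each size. We prove that the guarantee $(1-e^{-\gamma},1)$ forces the exchange rate of the distorted objective throughout an explicit region, and that it forces $(1-o(1))k$ dummy items. We also find the exact guarantee of the distorted objective for every fraction of dummy items, and the best guarantee of any smooth surrogate without them. Table 1 collects the results.

**Table 1.** Guarantees $(\alpha,\beta)$ of the GSEMO, where $\beta_\delta=\delta+(e^{\gamma(1-\delta)}-1)/\gamma$. The limits are for fixed $\gamma$, large $k$ and $n\ge k^{40}$, in the sense of Definition 3. Unattributed entries are from this work.

| Smooth surrogate | Dummy items | Reached in polynomial time | Limit |
|---|---|---|---|
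| Distorted | $k$ | $(1-e^{-\gamma},1)$ (Qian, 2021) | $\alpha$ optimal (Harshaw et al., 2019) |
| Other exchange rate in the region (3) | $\delta k$, any $\delta$ | – | $\alpha\le 1-e^{-\gamma}-\epsilon$ at $\beta=1$ |
| Distorted | $\delta k$, $\delta\le1$ | $(1-e^{-\gamma},\beta_\delta)$ | $\beta$ optimal |
| Distorted | $0$ | $(\gamma e^{-\gamma},1)$ | $\alpha$ optimal |
| Best possible | $0$ | $(\gamma/(1+\gamma),1)$ | $\alpha$ optimal |
| Size-independent | $\delta k$, any $\delta$ | – | $\alpha\le\gamma/(1+\gamma)$ at $\beta=1$ |
| $g-c$ | $\delta k$, any $\delta$ | – | no constant fraction of the optimum |

All our limits hold for $n^{\Omega(k)}$ iterations with probability $1-n^{-\Omega(k)}$. Thus restarts do not help, and the time is that of exhaustive search up to a constant in the exponent.

The main tool shows, roughly, that the GSEMO does not collect a rare kind of item if some common kind is always a better addition. This holds although the GSEMO can remove and exchange items, and although a random initial solution contains about half of the rare ones. Hiding a planted solution among similar items goes back to Nemhauser and Wolsey (1978). The product form of our instances follows the classical tight examples for the greedy algorithm (Nemhauser et al., 1978).

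Section 2 states the problem, Section 3 describes the algorithms covered, and Section 4 contains the analysis. Section 5 concludes.

## 2 Maximizing Monotone Approximately Submodular Minus Modular Functions with a Size Constraint

Let $V$ be a set of $n$ items. We identify subsets of $V$ with bit strings, and write $x+v=x\cup\{v\}$ and $g(v\mid x)=g(x+v)-g(x)$. The *submodularity ratio* (Das and Kempe, 2011) of a monotone function $g$ is the largest $\gamma\le 1$ such that
$$\sum_{v\in y\setminus x}g(v\mid x)\ \ge\ \gamma\,\bigl(g(y)-g(x)\bigr)\qquad\text{for all }x\subseteq y\subseteq V.$$

**Definition 1 (Problem).** Given a non-negative monotone function $g$ with submodularity ratio $\gamma\in(0,1]$, a non-negative modular function $c$ and a budget $k$, find a set of at most $k$ items that maximizes $g-c$. We write $x^*$ for an optimal solution.

The algorithm may pad the instance with a set $D$ of $d$ *dummy items*, which affect neither $g$ nor $c$. We include them in $V$, in $n$ and in $|x|$. For the lower bounds we call $x$ *feasible* whenever $|x\setminus D|\le k$.

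The next observation lets us argue with a planted set $O$ in place of $x^*$. Suppose that $O$ is feasible with $g(O)=1$ and $c(O)=\chi$, and that $g\le1+\epsilon$ on feasible sets. Then, for $0\le\alpha\le\beta$,
$$\alpha g(x^*)-\beta c(x^*)=\beta\bigl(g(x^*)-c(x^*)\bigr)-(\beta-\alpha)g(x^*)\ \ge\ \alpha-\beta\chi-(\beta-\alpha)\epsilon. \tag{2}$$

## 3 Multi-objective Evolutionary Algorithms

The GSEMO maximizes the pair $(f_1(x),-|x|)$. A solution $x$ *weakly dominates* $y$ if $f_1(x)\ge f_1(y)$ and $|x|\le|y|$. It *dominates* $y$ if one of these inequalities is also strict.

**Algorithm 1 (GSEMO).** Let the population $P$ consist of one solution, either uniformly random or empty. Repeat the following steps.

1. Select a parent $x\in P$ uniformly at random.
2. Create an offspring $y$ by flipping each bit of $x$ independently with probability $1/n$.
3. If no member of $P$ dominates $y$, *accept* $y$: remove the members that it weakly dominates and add it to $P$.

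The population holds at most one solution of each size. As in Qian (2021), the running time is the number of evaluations until a solution of the required quality first appears. We allow the following first objectives.

**Definition 2 (Smooth Surrogate).** A smooth surrogate has the form
$$f_1(x)=F_{k,|x|}\bigl(g(x),c(x)\bigr)+b_{|x|}.$$
The offsets $b_i$ are arbitrary reals and may depend on the instance. Each $F_{k,i}(u,z)$ is continuously differentiable on $[0,\infty)^2$, with $\partial_uF_{k,i}>0$ and $\partial_zF_{k,i}<0$. There is a continuous function $w:[0,\infty)^3\to(0,\infty)$, the *exchange rate*, such that
$$\frac{\partial_uF_{k,i}(u,z)}{-\partial_zF_{k,i}(u,z)}-w(u,z,i/k)\ \to\ 0\qquad(k\to\infty),$$
uniformly for $(u,z,i/k)$ in any bounded set.

The exchange rate is the cost that the surrogate will pay for one more unit of utility. It is $1$ for $g-c$ and $1/2$ for $g-2c$. For
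$$f_1^{\rho}(x)=(1-\rho/k)^{k-|x|}g(x)-c(x)+\tfrac{|x|}{k}\,c(V),$$
it is $e^{-\rho(1-t)}$, where $t$ is the third argument of $w$. The *distorted objective* of Qian (2021) is $f_1^\gamma$. With the empty start, very negative offsets also model the common practice of discarding oversized solutions.

In the lower bounds we fix $\gamma$, a smooth surrogate, and a number $d=d(k)$ of dummy items with $d/k\to\delta\in[0,\infty)$. Constants may depend on these choices, but not on $k$, $n$ or the offsets.

**Definition 3 (Failure).** The GSEMO *fails at* $(\alpha,\beta)$ if there is a constant $\nu>0$ with the following property. For all large $k$ and all $n\ge k^{40}$, there is an instance with submodularity ratio exactly $\gamma$ such that, for all offsets and both initializations, with probability at least $1-n^{-\nu k}$ none of the first $n^{\nu k}$ generated solutions is feasible and satisfies (1).

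Multiplying $g$ and $c$ by a constant $G>0$ affects neither $\gamma$ nor (1). It amounts to replacing $w(u,z,t)$ by $w(Gu,Gz,t)$. We call this *rescaling*.

## 4 Theoretical Analysis

Our main result concerns the region
$$\mathcal C=\Bigl\{\bigl((1-e^{-\gamma t})G,\ \chi tG,\ t\bigr)\ :\ 0<t<1,\ G>0,\ 0<\chi<\gamma e^{-\gamma}\Bigr\}. \tag{3}$$
For each $t$, this is the cone $0<z<u\,\gamma te^{-\gamma}/(1-e^{-\gamma t})$. Its points are the utility, cost and relative size along the usual worst-case greedy trajectory, when the optimum has utility $G$ and cost $\chi G$.

**Theorem 1.** *Consider a smooth surrogate with exchange rate $w$, and $(\delta+o(1))k$ dummy items. The GSEMO fails at $(1-e^{-\gamma}-\epsilon,1)$ for some constant $\epsilon>0$, unless both of the following hold:*

1. *$w(u,z,t)=e^{-\gamma(1-t)}$ for all $(u,z,t)\in\mathcal C$;*
2. *$\delta\ge1$.*

The first condition says that, in the limit, the surrogate has the same level curves in $\mathcal C$ as the distorted objective. The two conditions are treated in Sections 4.1 and 4.2. Both arguments rest on Lemma 1, which reduces the analysis of a whole run to comparisons between single items.

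In Lemma 1, $V$ is partitioned into two sets $H$ and $L$ of at least $n/3$ items each, one or two *pools* of $\lfloor\sqrt n\rfloor$ items each, and a possibly empty remainder. The union of the pools is $W$. Some pool items are *marked*. This gives at most seven *kinds* of item: $H$, $L$, the remainder, and the marked and unmarked items of each pool.

**Lemma 1.** *Let $k\le K=O(k)$, $r=\Theta(k)$ and $n\ge k^{40}$. Suppose that each pool has at most $K$ marked items, that $f_1(x)$ depends only on the number of items of each kind in $x$, and that the following hold.*

- *(a) If $|x|\ge K$, then $f_1(x)$ depends on each pool only through the total number of its items in $x$.*
- *(b) If $|x|<2K$, $x$ has at most $2r$ marked items, and $v\in W\setminus x$, then $f_1(x+v')>f_1(x+v)$ holds for all $v'\in H\setminus x$ or for all $v'\in L\setminus x$.*
- *(c) If $K\le|x|=|x'|\le2K$, $x\cap W\ne\emptyset$ and $f_1(x)=f_1(x')$, then $x'$ has an item whose exchange for any item of $L\setminus x'$ strictly increases $f_1$.*

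*Then there is a constant $\nu>0$ such that, for large $k$, with probability at least $1-n^{-\nu k}$, none of the first $n^{\nu k}$ generated solutions has size at most $2K$ and more than $2r$ marked items.*

**Proof.** The GSEMO and both initializations are invariant under permutations of the items. We may therefore choose the marked items of each pool uniformly at random, keeping their number fixed. Call a solution *small* if its size is at most $2K$, and *large* otherwise.

*A simulation.* We simulate the GSEMO while *inspecting* few pool items, that is, learning whether they are marked. All pool items of small members of $P$ will have been inspected. By (a), the value of every member is then known.

If the initial solution is small, we inspect its pool items. An offspring that is large, or has no uninspected pool item, has a known value and is processed as usual. Any other offspring $y$ is *critical* if there is a marking, consistent with the inspections so far, under which $y$ has at most $2r$ marked items and would be accepted. We inspect the pool items of a critical offspring and process it as usual. The remaining offspring are discarded.

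The simulation agrees with the GSEMO as long as no small solution has more than $2r$ marked items. Given the history of the simulation, the uninspected marked items of each pool are uniformly distributed among its uninspected items.

Let $N=\lceil n^{1/4}\rceil$. We stop the simulation as soon as one of two events occurs:

- $E_1$: a large parent produces an offspring of size less than $K$;
- $E_2$: $N$ critical offspring have been processed.

A parent of size $j+l$ produces an offspring of size at most $j$ with probability at most
$$\binom{j+l}{l}n^{-l}\le\Bigl(\frac{j+1}{n}\Bigr)^{l}. \tag{4}$$
So $E_1$ has probability $n^{-\Omega(k)}$ in each iteration.

*Progress.* Let $\phi_i$ be the largest value of a member of size at most $i$, or $-\infty$ if there is none. It never decreases. An iteration makes *progress* if it accepts a small offspring $y$ with $f_1(y)>\phi_{|y|}$. Each vector of counts of the seven kinds can do so only once. Hence at most $(2K+1)^7$ iterations make progress.

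Let $X$ indicate that the current offspring is critical and does not cause $E_1$. Let $Y$ indicate progress. We claim that, conditional on any history,
$$\Pr[X=1]\le70K\,\Pr[Y=1]. \tag{5}$$
Let $y$ be an offspring of a parent $x$ with $X=1$, and let $S$ be the set of uninspected pool items in $y\setminus x$. We distinguish two cases.

(i) $|S|=j\ge1$. Fix a marking that makes $y$ critical, and apply (b) once for each item of $S$. This gives a number $i$ such that replacing $S$ by any $i$ items of $H\setminus y$ and any $j-i$ items of $L\setminus y$ yields a set $\tilde y$ with $f_1(\tilde y)>f_1(y)\ge\phi_{|y|}$ under that marking. Call these sets the *twins* of $y$.

Every twin would make progress. If $x$ is small, the twin has no uninspected pool item. If $x$ is large, the twin has size at least $K$, so its value does not depend on the marking. It is then not discarded, because the fixed marking makes it critical if it has uninspected items.

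A twin is no farther from $x$ in Hamming distance than $y$ is, so it is at least as likely to be generated. Each $y$ has at least $(n/(8K))^j$ twins. Each set is a twin of at most $(2K|W|)^j$ offspring with $|S|=j$. Summing over the parents, case (i) has probability at most
$$\sum_{j\ge1}\Bigl(\frac{16K^2|W|}{n}\Bigr)^j\Pr[Y=1]\ \le\ \Pr[Y=1].$$

(ii) $S=\emptyset$. Then $y$ inherits an uninspected item, so $x$ is large and $|y|\ge K$. The value of $y$ is known, and $y$ is accepted. Either it makes progress, or it ties with a member $x'$ of the same size with $f_1(x')=\phi_{|y|}$.

Suppose that such a tie is possible in the current iteration. By (c), selecting $x'$ and exchanging one specific item for any item of $L\setminus x'$ makes progress. Hence $\Pr[Y=1]\ge1/(4en|P|)$. The large members have distinct sizes, so by (4) a large parent is selected and produces a small offspring with probability at most $6K/(n|P|)$. Thus case (ii) has probability at most $(1+24eK)\Pr[Y=1]$. This proves (5).

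Put $\lambda=1/(280K)$. By (5),
$$\mathbb E\bigl[e^{\lambda X-Y}\bigr]\le1+(e^\lambda-1)\Pr[X=1]-(1-1/e)\Pr[Y=1]\le1.$$
So $\exp(\lambda\sum X-\sum Y)$, with sums over the iterations so far, is a supermartingale. Since $K=O(n^{1/40})$,
$$\Pr[E_2]\le\exp\Bigl((2K+1)^7-\frac{N}{280K}\Bigr)=e^{-\Omega(n^{9/40})}\le n^{-k}.$$

*Counting marked items.* At most $2K(N+1)=O(n^{11/40})$ items are inspected. So an uninspected item is marked with conditional probability at most $\pi=2K/\lfloor\sqrt n\rfloor=O(n^{-19/40})$. The probability that more than $r$ inspected items are marked is at most $(2K(N+1)\pi)^r=n^{-\Omega(k)}$.

Given the history, the next offspring is independent of the marks of uninspected items. The probability that it is small and has more than $r$ uninspected marked items is thus at most $(2K\pi)^r=n^{-\Omega(k)}$.

Take a union bound over $n^{\nu k}$ iterations, with $\nu$ small enough. With probability at least $1-n^{-\nu k}$, none of the above events occurs. Then every small solution has at most $2r$ marked items, and the simulation is the true run. ∎

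The next lemma supplies our utility functions. For $m\ge2$, define
$$h(0)=0,\qquad h(s+1)=h(s)+\frac{\gamma(1-h(s))}{m-s}\quad(0\le s\le m-2),\qquad h(m)=1.$$

**Lemma 2.** *Let $O\subseteq V$ with $|O|=m$. Let $A:2^V\to[0,1]$ be monotone and submodular with $A(\emptyset)=0$, and let $M$ be non-negative and modular. Suppose that neither depends on the items of $O$. Then*
$$g(x)=1-\bigl(1-A(x)\bigr)\bigl(1-h(|x\cap O|)\bigr)+M(x) \tag{6}$$
*is non-negative and monotone, has $g(O)=1$, and has submodularity ratio exactly $\gamma$. Moreover, $h(s)\le s/m$.*

**Proof.** The increments $\Delta_s=h(s+1)-h(s)$ satisfy $\Delta_s\ge\gamma(1-h(s))/(m-s)>0$, with equality in the first inequality for $s\le m-2$. Hence $\Delta_{s+1}\ge\Delta_s\,(m-s-\gamma)/(m-s-1)\ge\Delta_s$, and $h$ is increasing and convex. This gives $h(s)\le s/m$ and, for $s<s'$,
$$h(s')-h(s)\le(s'-s)\frac{1-h(s)}{m-s}\le\frac{(s'-s)\Delta_s}{\gamma}.$$
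Let $x\subseteq y$, $s=|x\cap O|$ and $s'=|y\cap O|$. By this inequality and the submodularity of $A$,
$$\sum_{v\in y\setminus x}g(v\mid x)\ge(1-h(s))\bigl(A(y)-A(x)\bigr)+\gamma(1-A(x))\bigl(h(s')-h(s)\bigr)+M(y\setminus x).$$
Without the factor $\gamma$, the right side is at least $g(y)-g(x)$. So the ratio is at least $\gamma$. The pair $x=\emptyset$, $y=O$ attains $\gamma$. The remaining claims are immediate. ∎

To check condition (b), we compare items through the exchange rate. Write $w_x=w(g(x),c(x),|x|/k)$.

**Lemma 3.** *Let $|x|=O(k)$ and $g(x),c(x)=O(1)$. Let $v,v'\notin x$ have marginal gains and costs $O(1/k)$. If*
$$w_x\bigl(g(v'\mid x)-g(v\mid x)\bigr)-\bigl(c(v')-c(v)\bigr)\ \ge\ \xi/k$$
*for a constant $\xi>0$, then $f_1(x+v')>f_1(x+v)$ for large $k$.*

**Proof.** The two sets have the same size, so the offsets cancel. By the mean value theorem, $f_1(x+v')-f_1(x+v)$ is a positive multiple of the left side, with $w_x$ replaced by $-\partial_uF_{k,|x|+1}/\partial_zF_{k,|x|+1}$ at a point within $O(1/k)$ of $(g(x),c(x))$. This ratio is $w_x+o(1)$, by Definition 2 and uniform continuity on bounded sets. The replacement changes the left side by $o(1/k)$. ∎

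### 4.1 GSEMO Fails with Any Other Exchange Rate

Suppose that $w(u_0,z_0,t_0)\ne e^{-\gamma(1-t_0)}$ for some $(u_0,z_0,t_0)\in\mathcal C$. After rescaling, $u_0=1-e^{-\gamma t_0}$ and $z_0=\chi t_0$ with $0<\chi<\gamma e^{-\gamma}$. Let $\kappa=\chi e^\gamma/\gamma\in(0,1)$.

The example offers a costly item and a free item whose average is as good as a planted item. Whatever the exchange rate is, one of the two is then at least as attractive as a planted item. Near $(u_0,z_0,t_0)$, the wrong exchange rate makes one of them more attractive by a constant margin. We can therefore reduce the utility of both there without the surrogate turning to the planted items.

**Example 1.** We use small positive constants $\zeta\ge\sigma\ge\eta$, chosen in this order, with $\zeta<\min\{t_0,1-t_0\}$. Let $B_1,B_2:\mathbb R\to[0,1]$ be smooth functions such that

- $B_1$ is non-decreasing, equals $0$ up to $t_0-\zeta$, and equals $1$ from $t_0+\zeta$ on;
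- $B_2(0)=1$, and $B_2$ vanishes outside $[-\zeta,\zeta]$.

For $p,q\ge0$, define
$$B=B_1(p+q)B_2(p-q),\qquad \ell=(1+\kappa)p+(1-\kappa)q-\sigma B,\qquad \tilde A=(1+\eta)(1-e^{-\gamma\ell}).$$
There are two pools. The marked items of $W_1$ form the planted set $O$, with $m=|O|=k$. The marked items of $W_2$ are the dummy items. The items outside the pools are split evenly between $H$ and $L$. A solution $x$ determines $(p,q)$ as the sum of the following contributions.

| Item | Contribution to $(p,q)$ | Cost |
|---|---|---|
| $H$ | $(1/k,\,0)$ | $2\chi/k$ |
| $L$ and $W_2\setminus D$ | $(0,\,1/k)$ | $0$ |
| $W_1\setminus O$ | $(1/(2k),\,1/(2k))$ | $\chi/k$ |
| $O$ | $(0,0)$ | $\chi/k$ |
| $D$ | $(0,0)$ | $0$ |

The utility is (6), with $A=\min\{1,\tilde A\}$ and $M(x)=2\eta|x\cap L|/k$.

**Theorem 2.** *If a smooth surrogate has $w(u_0,z_0,t_0)\ne e^{-\gamma(1-t_0)}$ at some point of $\mathcal C$, then for every $\delta$ there is a constant $\epsilon>0$ such that the GSEMO fails at $(1-e^{-\gamma}-\epsilon,1)$.*

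**Proof.** We use Example 1, and denote partial derivatives by subscripts. The derivatives of $B$ are bounded. So, for small $\sigma$, we have $\ell_p,\ell_q\ge(1-\kappa)/2$, and all second partial derivatives of $\ell$ are at most $\gamma(1-\kappa)^2/4$ in absolute value. Then $\tilde A$ has positive first and non-positive second partial derivatives. Hence $A$ is a monotone submodular set function, and Lemma 2 applies.

We check the conditions of Lemma 1 with $r=\lfloor\eta k/4\rfloor$. Since $p+q\ge(|x|-k-d)/k$, we can choose $K=O(k)$ with $K\ge k+d$ such that $A=1$ whenever $|x|\ge K$. For such $x$ we have $g=1+M$, which gives (a). Moreover, exchanging any item outside $L$ for an item of $L$ increases $g$ and does not increase $c$. So a set that meets $W$ cannot tie with a subset of $L$ of the same size, and (c) follows.

We turn to (b). If $v\in W_2$, an item of $L$ has the same cost and a larger gain. So let $v\in W_1$, and put
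$$s=|x\cap O|,\qquad\mu=\gamma(1+\eta-A)(1-h(s)).$$
We first show that $g(v\mid x)\le\mu/k$. If $v\in O$, its gain is $\gamma(1-A)(1-h(s))/(k-s)$, and the bound follows from $k/(k-s)\le1+\eta$. If $v\notin O$, it follows from the concavity of $\tilde A$ in the direction $(1,1)$, together with
$$\tfrac12(\ell_p+\ell_q)=1-\sigma B_1'(p+q)B_2(p-q)\le1.$$

If $A>1-\eta$, then $\mu<2\eta$, so an item of $L$ has a larger gain and a smaller cost than $v$. Now let $A\le1-\eta$. The truncation is then inactive, and the gains of items of $H$ and $L$ are $(\mu\ell_p+o(1))/k$ and $(\mu\ell_q+2\eta+o(1))/k$. Their advantages over $v$, in the sense of Lemma 3, are at least $(S_H-o(1))/k$ and $(S_L-o(1))/k$, where
$$S_H=(w_x\mu\kappa-\chi)-\sigma w_x\mu B_p,\qquad S_L=-(w_x\mu\kappa-\chi)-\sigma w_x\mu B_q+2\eta w_x.$$
It suffices to bound $\max\{S_H,S_L\}$ below by a positive constant. There are two cases.

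(i) $|p+q-t_0|>\zeta$ or $|p-q|>\zeta$. Then $B_p+B_q=0$, so $S_H+S_L=2\eta w_x$. The rate $w_x$ is bounded below by a positive constant, because its arguments are bounded.

(ii) $|p+q-t_0|\le\zeta$ and $|p-q|\le\zeta$. We have $c(x)=2\chi p+\chi s/k$, and $x$ has at most $\eta k/2$ marked items. Since also $\sigma,\eta\le\zeta$, the vector $(g(x),c(x),|x|/k,\mu)$ is within $O(\zeta)$ of $(u_0,z_0,t_0,\gamma e^{-\gamma t_0})$, with an absolute hidden constant. At the latter point, $w\mu\kappa-\chi$ equals
$$\xi_0=\chi\bigl(w(u_0,z_0,t_0)\,e^{\gamma(1-t_0)}-1\bigr)\ne0.$$
Choose $\zeta$ so that $|w_x\mu\kappa-\chi|\ge|\xi_0|/2$ throughout this case. Then choose $\sigma$ so that the terms containing $B_p$ and $B_q$ are at most $|\xi_0|/4$ in absolute value. Now $\max\{S_H,S_L\}\ge|\xi_0|/4$.

Thus Lemma 1 applies. It remains to bound $g-c$ for feasible $x$ with $s\le2r$. Such a solution has $p+q\le1$ and
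$$g(x)-c(x)\le A+h(s)+M(x)-2\chi p\le\Pi(p,q)+4\eta,\qquad\text{where }\ \Pi=1-e^{-\gamma\ell}-2\chi p.$$
The tangent bound $1-e^{-\gamma\ell}\le1-e^{-\gamma}+\gamma e^{-\gamma}(\ell-1)$ is strict unless $\ell=1$. It gives
$$\Pi\le1-e^{-\gamma}-\chi-(\gamma e^{-\gamma}-\chi)(1-p-q)-\gamma e^{-\gamma}\sigma B.$$
So $\Pi\ge1-e^{-\gamma}-\chi$ would require $p+q=1$, $B=0$ and $\ell=1$. These equalities force $p=q=1/2$, where $B=1$, a contradiction. By compactness, $\Pi\le1-e^{-\gamma}-\chi-\Delta$ on the triangle $p+q\le1$, for a constant $\Delta>0$ that does not depend on $\eta$.

Choose $\eta\le\Delta/8$ and $\epsilon=\Delta/8$. The solutions above have $g-c\le1-e^{-\gamma}-\chi-\Delta/2$. Feasible sets have $g\le1+2\eta$, so by (2) the target is at least $1-e^{-\gamma}-\chi-3\Delta/8$. Hence the GSEMO fails. ∎

### 4.2 GSEMO Fails with Too Few Dummy Items

Dummy items let a solution move to a larger size, and hence to another exchange rate, at no cost. The next theorem shows that on some instances only the rates reachable in this way are of use. Let $w_-$ and $w_+$ be the minimum and maximum of $w(0,0,t)$ over $t\in[0,\delta]$. For $0<\chi<1$ with $\chi\le\gamma w_-$, define
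$$U(\chi)=\int_0^{1-\chi/(\gamma w_+)}\Bigl(1-\max\Bigl\{w_-,\frac{\chi}{\gamma(1-a)}\Bigr\}\Bigr)_+\,da,$$
where $(\cdot)_+$ denotes the positive part. If $w_-\ge1$, then $U=0$. If $w_+\le1$, integration gives
$$U(\chi)=1-w_--\frac\chi\gamma\Bigl(\ln\frac{w_+}{w_-}+\frac1{w_+}-1\Bigr). \tag{7}$$

**Theorem 3.** *Consider a smooth surrogate with $(\delta+o(1))k$ dummy items, and let $0<\chi<1$ and $\chi\le\gamma w_-$. The GSEMO fails at every $(\alpha,\beta)$ with $0\le\alpha\le\beta$ and $\alpha-\beta\chi>U(\chi)$.*

In the example, the items of $H$ are priced just below what the surrogate will pay whenever a planted item is attractive. The items of $L$ are cheap fillers that yield no profit. They saturate the utility before the size has moved far beyond $d$.

**Example 2.** Let $\theta\in(0,1)$ be a constant. Choose constants as follows:

- $\zeta\in(0,1]$ such that $\theta w_-<w(0,0,t)<w_+/\theta$ for all $t\le\delta+2\zeta$;
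- $\eta\in(0,(1-\theta)\chi/2]$ outside the countable set $\mathbb Q+\mathbb Q\chi$;
- an integer $\Lambda$ with $\Lambda(1/\theta-1)\ge w_+/\theta^2+2$.

Put
$$\bar a=1-\frac{\theta^4\chi}{\gamma w_+},\qquad\omega(a)=\theta^4\max\Bigl\{w_-,\frac{\chi}{\gamma(1-a)}\Bigr\}.$$
Let $\psi(p)$ be the largest $a\in[0,\bar a]$ with $\int_0^a\omega\le p$. Then $\psi$ is concave and non-decreasing, and $\psi'=1/\omega(\psi)$ while $\psi<\bar a$.

There is one pool $W$. Its marked items form the planted set $O$, with $m=|O|=\lfloor\eta\zeta k\rfloor$. The remainder is $D$, and the other items are split evenly between $H$ and $L$. Items of $H$, $W$ and $L$ cost $(\Lambda+\eta)/m$, $\chi/m$ and $\eta/m$, respectively. The utility is (6), with $M=0$ and
$$A=\min\{1,\psi(p)+q\},\qquad p=\frac{\Lambda|x\cap H|}{m},\qquad q=\frac{|x\setminus(O\cup D)|}{\zeta k}.$$

**Proof of Theorem 3.** We use Example 2. The function $A$ is monotone and submodular, so Lemma 2 applies. Sets of size $O(k)$ have bounded utility and cost. After rescaling by a small constant, we may therefore assume that
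$$\theta w_-\le w_x\le w_+/\theta\qquad\text{whenever }|x|\le(\delta+2\zeta)k. \tag{8}$$

We check the conditions of Lemma 1 with $K=2k+d$ and $r=\lfloor(1-\theta)m/2\rfloor$. If $|x|\ge K$, then $q\ge1$ and $g(x)=1$, which gives (a).

In (c), the two sets have equal utility and thus equal cost. Since $x$ meets $W$, we have $mc(x)=i\chi+j\Lambda+l\eta$ for non-negative integers $i,j,l$ with $i\ge1$. By the choice of $\eta$, this is not an integer multiple of $\eta$. So $x'$ is not contained in $L\cup D$. Exchanging one of its items from $H\cup W$ for an item of $L$ lowers the cost and keeps the utility. This gives (c).

For (b), an unmarked pool item has the same gain as an item of $L$ and a higher cost. So let $v\in O$, and put $S(v')=m\,(w_xg(v'\mid x)-c(v'))$ for any item $v'$. With $s=|x\cap O|\le(1-\theta)m$, we have $1-h(s)\ge\theta$ and
$$S(v)\le w_x\gamma(1-A)/\theta-\chi.$$
By Lemma 3, it suffices to find a kind of item, $H$ or $L$, whose score exceeds $S(v)$ by a constant. There are two cases.

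(i) $w_x\gamma(1-A)\le\theta^2\chi$. Then $S(v)\le-(1-\theta)\chi\le-2\eta$, while an item of $L$ has score at least $-\eta$.

(ii) $w_x\gamma(1-A)>\theta^2\chi$. Then $A<1$, so $|x|<\zeta k+m+d\le(\delta+2\zeta)k$ for large $k$, and (8) applies. It follows that
$$\psi(p)\le A<1-\frac{\theta^3\chi}{\gamma w_+},$$
which is below $\bar a$ by a constant. Thus neither truncation affects the addition of one item. Also,
$$w_x\ge\theta^2\max\Bigl\{w_-,\frac{\chi}{\gamma(1-\psi(p))}\Bigr\}=\frac{\omega(\psi(p))}{\theta^2}.$$
An item of $H$ has gain at least $(\theta\Lambda/\omega(\psi(p))-o(1))/m$. Its score is therefore at least $\Lambda/\theta-\Lambda-\eta-o(1)\ge w_+/\theta^2+1$. On the other hand, $S(v)\le w_+/\theta^2$.

Thus Lemma 1 applies. Since $\eta/m\ge1/(\zeta k)$, every solution has $c(x)\ge p+q$. So every solution with at most $2r$ planted items has
$$g(x)-c(x)\le\psi(p)-p+(1-\theta)\le\int_0^{\bar a}(1-\omega(a))_+\,da+(1-\theta).$$
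The right side tends to $U(\chi)$ as $\theta\to1$. Fix $\theta$ so that it is less than $\alpha-\beta\chi$. As $g\le1$, (2) shows that the target is at least $\alpha-\beta\chi$. Hence the GSEMO fails. ∎

**Proof of Theorem 1.** If the first condition is violated, apply Theorem 2. Otherwise, continuity gives $w(0,0,t)=e^{-\gamma(1-t)}$ on $[0,1]$. If $\delta\le1$, then $w_-=e^{-\gamma}$ and $w_+=e^{-\gamma(1-\delta)}$, and (7) becomes
$$U(\chi)=1-e^{-\gamma}-\beta_\delta\,\chi,\qquad\beta_\delta=\delta+\frac{e^{\gamma(1-\delta)}-1}{\gamma}. \tag{9}$$
For $\delta<1$ we have $\beta_\delta>1$. Apply Theorem 3 with $\chi=\gamma e^{-\gamma}$ and any $0<\epsilon<(\beta_\delta-1)\chi$. ∎

### 4.3 Matching Guarantees

We now prove the guarantees that match Theorem 3. The proof follows that of Theorem 1 in Qian (2021), which is the case $\rho=\gamma$, $d=k$. The additional case is a solution that cannot be improved and has no dummy item left. As in the cost-scaled greedy analysis of Nikolakaki et al. (2021), such a solution already has high utility.

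**Theorem 4.** *Let $k\ge2$, $0<\rho\le\gamma$ and $0\le d\le k$. The GSEMO with $f_1^\rho$ and $d$ dummy items finds, in expected time $O(n^2(\log n+k))$, a solution with $|x|\le k$ that satisfies (1) with*
$$\alpha=1-e^{-\rho},\qquad\beta=\beta(d/k),\qquad\text{where }\ \beta(t)=\frac{\rho t+e^{\rho(1-t)}-1}{\gamma}.$$

**Proof.** Write $g^*=g(x^*)$, $c^*=c(x^*)$, $\sigma=\rho/k$ and $a_i=(1-\sigma)^{k-i}$. Note that $1-a_0\ge\alpha$ and that $\beta(t)$ is non-increasing on $[0,1]$. Define
$$T_i=(a_i-a_0)g^*+\frac ik\Bigl(c(V)-\frac\rho\gamma c^*\Bigr),\qquad\tau_i=T_{i+1}-T_i=\sigma a_{i+1}g^*+\frac1k\Bigl(c(V)-\frac\rho\gamma c^*\Bigr).$$
Since $a_1\ge1/e$, we have $\tau_i\ge\tau_j/e\ge0$ for all $0\le i,j<k$.

We claim that if $|x|=i<k$ and $f_1^\rho(x)\ge T_i$, then either $x$ satisfies (1), or adding some item increases $f_1^\rho$ by at least $\tau_i$. For $v\notin x$,
$$f_1^\rho(x+v)-f_1^\rho(x)=\bigl[a_{i+1}g(v\mid x)-c(v)\bigr]+\sigma a_{i+1}g(x)+c(V)/k.$$
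This is at least $\tau_i$ if the bracket is at least $\sigma E/\gamma$, where $E=\gamma a_{i+1}(g^*-g(x))-c^*$. By the submodularity ratio and monotonicity, the brackets for $v\in x^*\setminus x$ sum to at least $E$. If $E>0$, one of them is at least $E/k\ge\sigma E/\gamma$. If $E\le0$ and $i<d$, an unused dummy item suffices.

In the remaining case, $i\ge d$ and $g(x)\ge g^*-c^*/(\gamma a_{i+1})$. Hence
$$g(x)-c(x)=\bigl(a_ig(x)-c(x)\bigr)+(1-a_i)g(x)\ge(1-a_0)g^*-\frac{c^*}\gamma\Bigl(\sigma i+\frac1{a_{i+1}}+\sigma-1\Bigr).$$
The coefficient of $c^*$ is at most $\beta(i/k)\le\beta(d/k)$, provided that
$$R_j:=e^{\sigma j}-(1-\sigma)^{-(j-1)}\ge\sigma\qquad\text{for }j=k-i.$$
We have $R_1=e^\sigma-1\ge\sigma$. For $1\le j<k$, we have $j\sigma\le1-\sigma$, and so
$$-j\ln(1-\sigma)\le j\sigma+\frac{j\sigma^2}{2(1-\sigma)}\le j\sigma+\frac\sigma2.$$
Together with $e^\sigma-1\ge\sigma e^{\sigma/2}$, this gives $R_{j+1}-R_j=e^{\sigma j}(e^\sigma-1)-\sigma(1-\sigma)^{-j}\ge0$. The claim follows.

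For any first objective, the GSEMO finds the empty set in expected time $O(n^2\log n)$ (Qian, 2021, Lemma 1 and the remark preceding it), and then keeps it. From then on, let $J$ be the largest $j\le k$ such that some member has size at most $j$ and value at least $T_j$. It exists because $T_0=0$, and it never decreases. If $J=k$, the corresponding member has
$$g(x)-c(x)\ge f_1^\rho(x)-c(V)\ge(1-a_0)g^*-\beta(1)c^*,$$
and so it satisfies (1).

If $J<k$, let $\hat x$ be the best member of size at most $J$. Its value is at least $T_J\ge T_{|\hat x|}$, so the claim applies. Unless $\hat x$ satisfies (1), an iteration adds exactly the item from the claim to $\hat x$ with probability at least $1/(en(n+1))$. If $|\hat x|=J$, this increases $J$. Otherwise it increases the best value at sizes up to $J$ by at least $\tau_J/e$. Three such steps therefore increase $J$, and the expected time of this phase is $O(n^2k)$. ∎

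Below, a guarantee is *reached* if the GSEMO obtains it on every instance in expected time $O(n^2(\log n+k))$.

**Corollary 1.** *Fix $\gamma\in(0,1]$.*

1. *With the distorted objective and $\lceil\delta k\rceil$ dummy items, $0\le\delta\le1$, the GSEMO reaches $(1-e^{-\gamma},\beta_\delta)$. It fails at $(1-e^{-\gamma},\beta)$ whenever $1-e^{-\gamma}\le\beta<\beta_\delta$.*
2. *With the distorted objective and no dummy items, it reaches $(\gamma e^{-\gamma},1)$. It fails at $(\alpha,1)$ for every $\alpha\in(\gamma e^{-\gamma},1]$.*
3. *With $f_1^{\ln(1+\gamma)}$ and no dummy items, it reaches $(\gamma/(1+\gamma),1)$. With any smooth surrogate, it fails at $(\alpha,1)$ for every $\alpha\in(\gamma/(1+\gamma),1]$, provided that $\delta=0$ or that the exchange rate does not depend on $t$.*
4. *With $f_1=g-c$ and any $\delta$, it fails at $(\epsilon,\epsilon)$ for every $\epsilon>0$. That is, it obtains no constant fraction of the optimal value.*

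**Proof.** Item 1 follows from Theorem 4 with $\rho=\gamma$, and from Theorem 3 with (9).

For item 2, divide the target of item 1 by $\beta_0=(e^\gamma-1)/\gamma\ge1$. This gives the target of $(\gamma e^{-\gamma},1)$. It is no larger than before if it is positive, and otherwise the empty set meets it. For the failure, use $U(\gamma e^{-\gamma})=0$.

The first part of item 3 is Theorem 4 with $\rho=\ln(1+\gamma)$ and $d=0$. In the second part, $w_-=w_+=:w_0$, and
$$U(\chi)=(1-w_0)_+\Bigl(1-\frac{\chi}{\gamma w_0}\Bigr).$$
If $w_0\ge1/(1+\gamma)$, then $U\le\gamma/(1+\gamma)$, and we take $\chi$ small. Otherwise we take $\chi=\gamma w_0<\gamma/(1+\gamma)$, for which $U=0$.

In item 4, $w=1$ and $U=0$. ∎

## 5 Conclusion

We have determined how much freedom there is in the design of the GSEMO for maximizing $g-c$ with a size constraint. Among smooth surrogates, the guarantee $(1-e^{-\gamma})g(x^*)-c(x^*)$ requires the exchange rate of the distorted objective throughout the region $\mathcal C$, and it requires $(1-o(1))k$ dummy items. Without dummy items, the coefficient of the distorted objective falls to $\gamma e^{-\gamma}$. The best smooth surrogate then gives $\gamma/(1+\gamma)$, and is obtained by using $\ln(1+\gamma)$ in place of $\gamma$ in the distortion.

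The lower bounds are worst-case statements on constructed instances with $n\ge k^{40}$. We have not optimized this exponent, and the loss $\epsilon$ in Theorem 1 depends on the surrogate. Definition 2 also excludes two kinds of surrogate: those that are singular at zero cost, such as the ratio-type objective that Bian et al. (2020) use for cost constraints, and those whose exchange rate oscillates between neighboring sizes. It would be interesting to know whether either kind can replace dummy items, and to find the best smooth surrogate for each $0<\delta<1$.
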